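# NEAR-EXACTNESS OF SEMIDEFINITE RELAXATIONS WITH EDGE-CONVEX CONSTRAINTS IS GOVERNED BY ODD CLIQUE MINORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sojoudi and Lavaei proved that the semidefinite programming (SDP) relaxation of a real optimization problem over a generalized weighted graph is exact under a sign condition on edges and cycles. This paper studies the graphs that violate that condition. The violation is measured by the order $t$ of the largest odd clique minor of the sign pattern, and the condition amounts to $t\le2$. The results concern edge-convex forms, which are sums of positive semidefinite forms, each supported on one edge and compatible with its weights. First, for every real generalized weighted graph with $t\ge3$, the worst-case SDP ratio for maximizing a weighted squared norm under any number of edge-convex constraints is $\Theta(\log t/\log\log t)$. Second, every positive semidefinite matrix can be replaced by one that has the same diagonal, increases no edge-convex form by more than a factor $1+\varepsilon$, and has rank bounded in terms of $t$ and $\varepsilon$ alone. No family with unbounded $t$ admits a uniform rank bound. For complex weights, such a bound holds whenever the graph excludes a fixed clique minor. For planar power networks it is $\varepsilon^{-O(1)}$, whatever their size.

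**Key words.** semidefinite programming, quadratic optimization, low-rank solutions, signed graphs, graph minors, power systems

**AMS subject classifications.** 90C22, 90C20, 90C35, 05C83

## 1. Introduction

The SDP relaxation of a nonconvex quadratic problem replaces $\mathbf x\mathbf x^H$ by a positive semidefinite matrix. Its general guarantees deteriorate as the problem grows. With $m$ convex constraints, the approximation ratio [20] and the rank of an approximate solution [22] are both bounded by a multiple of $\log m$.

Sojoudi and Lavaei [23] asked how the structure of a problem improves on such worst-case behavior. They encoded its sparsity and coefficients in a generalized weighted graph. In the real case, they proved exactness when each edge has weights of one sign and each cycle has an even number of positive edges. They also found rank-2 solutions for acyclic graphs and certain weakly cyclic graphs, and they left mesh power networks for future work.

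Most generalized weighted graphs satisfy none of these hypotheses. This paper identifies the parameter that decides how far from exact their relaxations can be, for constraints that are convex edge by edge. For norm maximization, the parameter determines the worst-case ratio of every real generalized weighted graph up to an absolute constant. It also determines which real families have approximate solutions of size-independent rank. The results and the plan of the paper are given in Section 2.4.

## 2. Problem Statement and Contributions

### 2.1. Notations

NOTATION 1. $\mathcal D$ is $\mathbb R$ or $\mathbb C$. Inner products are linear in the first argument, and $a_+=\max\{a,0\}$. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

NOTATION 2. $N(C)$ is the set of vertices outside $C$ with a neighbor in $C$. A *separation* is a pair $(Y,Y')$ of sets covering the vertices, with no edge between $Y\setminus Y'$ and $Y'\setminus Y$. Its order is $|Y\cap Y'|$. In a tree decomposition, the *torso* of a bag is the graph induced on it, with each intersection with a neighboring bag made into a clique.

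DEFINITION 1. A *$K_h$ model* consists of $h$ disjoint, connected, pairwise adjacent vertex sets, called branch sets. A graph with such a model has a *$K_h$ minor*. It has an *odd $K_h$ minor* if it contains $h$ disjoint, properly 2-colored trees, every two of which are joined by an edge whose ends have the same color.

DEFINITION 2. A *generalized weighted graph* $\mathcal G$ is a graph on $\{1,\dots,n\}$ in which each edge $(i,j)$ carries a finite set of nonzero weights in $\mathcal D$. The *phases* of the edge are the numbers $s=\bar c/|c|$, where $c$ is one of its weights. A quadratic form, or its matrix, is *edge-convex* if it is a sum of terms
$$a|x_i|^2\qquad\text{and}\qquad |ax_i+bsx_j|^2,$$
where $a,b\ge0$ and $s$ is a phase of the edge $(i,j)$.

The cross term of $|ax_i+bsx_j|^2$ is a nonnegative multiple of $\mathrm{Re}\{cx_i\bar x_j\}$, so this agrees with the conventions of [23]. A positive semidefinite form whose own graph is acyclic is a sum of positive semidefinite forms on its edges and vertices. Hence it is edge-convex once its coefficients are included among the weights.

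DEFINITION 3. For real $\mathcal G$, the *parity graph* $G$ contains the vertices of $\mathcal G$. It has the edge $ij$ if $(i,j)$ has a positive weight, and a new path of two edges from $i$ to $j$ if $(i,j)$ has a negative weight. Let $t(\mathcal G)$ be the largest $t$ such that $G$ has an odd $K_t$ minor.

The condition of [23, Theorem 2] holds exactly when $G$ is bipartite, that is, when $t(\mathcal G)\le2$.

### 2.2. Problem Statement

Consider the problem
$$\max_{\mathbf x\in\mathcal D^n}\ \sum_i w_i|x_i|^2\quad\text{s.t.}\quad \mathbf x^HM_k\mathbf x\le b_k,\quad k=1,\dots,m,\tag{2.1}$$
where $w_i,b_k\ge0$, each $M_k$ is edge-convex and $\sum_kM_k\succ0$. Its SDP relaxation is
$$\max_{X\succeq0}\ \sum_iw_iX_{ii}\quad\text{s.t.}\quad \mathrm{trace}\{M_kX\}\le b_k,\quad k=1,\dots,m.\tag{2.2}$$
Denote the optimal values by $f^*$ and $f^*_{\rm SDP}$. Let $\mathrm{gap}(\mathcal G)$ be the least $\gamma$ such that $f^*_{\rm SDP}\le\gamma f^*$ for every problem (2.1) over $\mathcal G$.

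The second quantity involves no particular objective. A matrix $\hat X\succeq0$ is said to *$\varepsilon$-dominate* $X\succeq0$ if the two have the same diagonal and
$$\mathrm{trace}\{M\hat X\}\le(1+\varepsilon)\,\mathrm{trace}\{MX\}\quad\text{for every edge-convex }M.$$
Let $\mathrm{rank}_\varepsilon(\mathcal G)$ be the least $r$ such that every $X\succeq0$ is $\varepsilon$-dominated by a matrix of rank at most $r$.

For each weight $c$ of $(i,j)$, domination gives
$$\mathrm{Re}\{c\hat X_{ij}\}\le \mathrm{Re}\{cX_{ij}\}+\varepsilon\Big(\mathrm{Re}\{cX_{ij}\}+|c|\sqrt{X_{ii}X_{jj}}\Big).\tag{2.3}$$
The functions in [23] depend arbitrarily on the diagonal and monotonically on these cross terms, so domination is meaningful for that whole class. The real exactness theorem of [23] is proved by constructing a dominating matrix with $\varepsilon=0$ and rank 1.

Suppose that $\hat X=\sum_{j\le r}\mathbf x_j\mathbf x_j^H$ $\varepsilon$-dominates a solution of (2.2). Then each $\mathbf x_j/\sqrt{1+\varepsilon}$ is feasible for (2.1), and choosing the best one yields
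$$\mathrm{gap}(\mathcal G)\le(1+\varepsilon)\,\mathrm{rank}_\varepsilon(\mathcal G).\tag{2.4}$$

### 2.3. Related Work

- Exactness under sign conditions is due to [14, 23]. The recent paper [15] combines such conditions across subproblems.
- The ratio $O(\log m)$ of [20] and the rank $O(\varepsilon^{-2}\log m)$ of [22] allow arbitrary positive semidefinite constraints. Neither uses the graph.
- All diagonal and edge entries can be preserved exactly with rank bounded in terms of treewidth [17, 18]. The rank needed for this is unbounded on planar graphs [17].
- Bounded degree does not suffice for preserving edge lengths up to relative error in bounded dimension [13].
- For box constraints and zero-diagonal objectives, the ratio lies between constant multiples of the logarithms of the clique number and the chromatic number [1]. There the graph enters through the objective, whereas in (2.1) it enters through the constraints.

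### 2.4. Contributions

Section 3 reformulates the problem and decomposes the parity graph. Section 4 proves that
$$\mathrm{gap}(\mathcal G)=\Theta\!\left(\frac{\log t}{\log\log t}\right)$$
for every real $\mathcal G$ with $t=t(\mathcal G)\ge3$. Section 5 proves two bounds for $0<\varepsilon\le1$:

- $\mathrm{rank}_\varepsilon(\mathcal G)\le(t/\varepsilon)^{O(t\sqrt{\log t})}$ for the same real graphs.
- $\mathrm{rank}_\varepsilon(\mathcal G)\le(h/\varepsilon)^{O(h)}$ for arbitrary real or complex weights on a graph with no $K_h$ minor.

These are existence results, and no running time is claimed for the rounding. Power networks and examples are discussed in Sections 6 and 7. The sources of the tools are identified where they are used.

## 3. Vector Formulation and Graph Decomposition

Given $X\succeq0$, choose unit vectors with $X_{ij}=\sqrt{X_{ii}X_{jj}}\langle v_i,v_j\rangle$. Define the pseudometric
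$$\ell(i,j)=\min_{s\in\mathcal D,\ |s|=1}\|v_i+sv_j\|.$$

LEMMA 1. *Let $s$ range over the phases of each edge $(i,j)$.*

*i) If unit vectors $u_i\in\mathcal D^r$ satisfy $\|u_i+su_j\|^2\le(1+\varepsilon)\|v_i+sv_j\|^2$, then $X$ is $\varepsilon$-dominated by a matrix of rank at most $r$.*

*ii) If $\Lambda\ge1$ and scalars $|\xi_i|\le1$ satisfy $|\xi_i+s\xi_j|\le\Lambda\|v_i+sv_j\|$, then $x_i=\sqrt{X_{ii}}\,\xi_i/(\sqrt2\Lambda)$ satisfies $\mathbf x^HM\mathbf x\le\mathrm{trace}\{MX\}$ for every edge-convex $M$.*

*Proof:* For $a,b\ge0$,
$$\|av_i+bsv_j\|^2=(a-b)^2+ab\|v_i+sv_j\|^2.$$
Part (i) follows with $\hat X_{ij}=\sqrt{X_{ii}X_{jj}}\langle u_i,u_j\rangle$. Part (ii) follows by squaring $|a\xi_i+bs\xi_j|\le|a-b|+\sqrt{ab}\,|\xi_i+s\xi_j|$. ■

In the real case, give the middle vertex of a two-edge path from $i$ to $j$ the vector $-v_i$. It then suffices to verify the hypotheses of Lemma 1 with $s=1$ on the edges of $G$. Indeed, the first edge of the path forces the value at the middle vertex to be minus the value at $i$. The second edge then gives the inequality for $s=-1$.

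The next lemma is a quantitative form of the decompositions in [8, 24].

LEMMA 2. *If $t=t(\mathcal G)\ge3$, there are $q=O(t\sqrt{\log t})$ and a rooted tree decomposition of $G$ in which each node $\tau$ has one of two types.*

- ***Type I:*** *Its torso has no $K_q$ minor.*
- ***Type II:*** *Its bag is a disjoint union $A_\tau\cup B_\tau$, where $|A_\tau|\le q$ and $G[B_\tau]$ is bipartite. The parent bag contains no vertex of $B_\tau$, and each child bag contains at most one.*

*Proof:* See the appendix. ■

Let $G^+$ be the union of the Type I torsos and the complete graphs on the Type II bags. An edge with both ends in one set $B_\tau$ is called *inner*. Obtain $G^-$ from $G^+$ by deleting the inner edges. Obtain $G'$ from $G^-$ by adding, for each Type II node, a *center* $o_\tau$ adjacent to all of $B_\tau$.

For a Type II node, let $V_\tau\supseteq B_\tau$ consist of the vertices outside $A_\tau$ that occur in the subtree rooted at $\tau$. For $x\in B_\tau$, let $V_{\tau,x}$ be the component of $x$ in $G^+[V_\tau]$ after the edges inside $B_\tau$ are deleted.

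LEMMA 3. *The following statements hold.*

*i) $G'$ has no $K_{q+3}$ minor.*

*ii) $N(V_\tau)\subseteq A_\tau$ in $G^+$, and $V_{\tau,x}\cap B_\tau=\{x\}$. If $B_{\tau'}$ meets $V_\tau$ and $B_\tau$ meets $V_{\tau'}$, then $\tau=\tau'$.*

*iii) The vertices of any walk in $G^+$ support a path with the same ends, no greater $\ell$-length, and at most one inner edge.*

*Proof:* Two vertices of $B_\tau$ share no other bag. Hence $G'$ is obtained by gluing along cliques the Type I torsos and graphs with vertex covers $A_\tau\cup\{o_\tau\}$. Such gluing creates no larger clique minor, which proves (i).

Vertices of $V_\tau$ occur only in the subtree at $\tau$, and each child subtree attaches to at most one vertex of $B_\tau$. This proves (ii).

For (iii), the triangle inequality allows the path to be taken induced. If it has an edge inside $B_\tau$, it avoids $A_\tau$, because the bag is a clique. It therefore stays in $V_\tau$. By (ii), a second inner edge would lie in the same clique, which is impossible. ■

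## 4. Rank-One Solutions for Real-Valued Problems

THEOREM 1. *Every real generalized weighted graph with $t=t(\mathcal G)\ge3$ satisfies*
$$\mathrm{gap}(\mathcal G)=\Theta(\log t/\log\log t).$$

### 4.1. Lower Bound

The instance uses concentration on a discretized sphere, an obstruction familiar from line embeddings [19]. Since $\mathrm{gap}(\mathcal G)\ge1$, assume that $t$ is large.

*Proof of the lower bound:* Take the trees $T_1,\dots,T_t$ of an odd $K_t$ minor. Reverse the colors on each $T_{2a}$ and join it to $T_{2a-1}$. This gives $\lfloor t/2\rfloor$ trees $U_a$ with a proper coloring $\chi$ by $\pm1$. Any two of them are joined both by an edge with equal colors and by an edge with different colors.

Let $k$ be the largest integer with $(3\sqrt k)^k\le t/2$, so that $k=\Theta(\log t/\log\log t)$. The unit sphere of $\mathbb R^k$ has a $k^{-1/2}$-net $\{\pm p_a\}$ with at most $t/2$ pairs. Assign one tree $U_a$ to each pair.

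Impose $x_i^2\le1$ on these trees, $x_i^2\le0$ elsewhere, and $(x_i+x_j)^2\le0$ on their edges. Thus $x_i=\chi_if_a$ on $U_a$, for a scalar $f_a$. On the joining edges impose
$$(f_a\pm f_b)^2\le\|p_a\pm p_b\|^2.$$

A middle vertex has degree 2, so if it belongs to a tree, it lies on a tree edge. Eliminating it along that edge turns a constraint on its other edge into a bound on $(x_i-x_j)^2$, where $(i,j)$ has a negative weight. The constraints are therefore edge-convex over $\mathcal G$.

Give one original vertex of $U_a$ the objective weight $w_a$, the normalized measure of the points whose nearest net point is $\pm p_a$. The vectors $\chi_ip_a$ show that $f^*_{\rm SDP}\ge1$.

A feasible $\mathbf x$ defines an odd 1-Lipschitz function $\pm p_a\mapsto\pm f_a$. Extend it to a 1-Lipschitz function on the sphere and take the odd part $F$. The spherical Poincaré inequality gives $\int F^2\le1/(k-1)$. Hence
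$$\Big(\sum_aw_af_a^2\Big)^{1/2}\le k^{-1/2}+(k-1)^{-1/2},$$
and $\mathrm{gap}(\mathcal G)\ge(k-1)/4$. ■

### 4.2. Signs Near a Finite Set

The next lemma combines a choice of scale by local growth, as in [16], with Gaussian concentration, in the spirit of [2].

LEMMA 4. *For large $N$, there is $\lambda=\Theta(\sqrt{\log N/\log\log N})$ with the following property. For every set $\mathcal N=-\mathcal N$ of at most $N$ real unit vectors, there is a random odd function $\sigma$ from the unit sphere to $\{0,\pm1\}$ such that*

*i) $\sigma(v)\sigma(v')\ge0$ whenever $\|v-v'\|\le1/(2\lambda)$;*

*ii) $\Pr[\sigma(v)\ne0]\ge1/8$ for every $v$ within distance $r_0=(\log N)^{-1/4}$ of $\mathcal N$.*

*Proof:* Let $J=\Theta(\log\log N)$ be the largest integer with $16^Jr_0\le1/100$. Choose $r$ uniformly from the scales $16^jr_0$, $0\le j<J$.

Let $\nu(p,r)$ count the points of $\mathcal N$ within distance $r$ of $p$. Call $p\in\mathcal N$ *regular* if $\nu(p,16r)\le N^{2/J}\nu(p,r)$. The ratios at the $J$ scales have product at most $N$, so each $p$ is regular with probability at least $1/2$.

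Let $\mathcal N'$ be a maximal symmetric set of regular points with mutual distances greater than $2r$. Any $v$ has at most $N^{2/J}$ points of $\mathcal N'$ within distance $6r$. Indeed, their $r$-balls are disjoint and lie in the $16r$-ball of the one with the least $\nu(p,r)$.

For a standard Gaussian vector $g$, define
$$F_g(v)=\max_{p\in\mathcal N',\ \|p-v\|\le6r}\big\{\langle g,p\rangle-\lambda\|p-v\|\big\},\qquad \Phi=\tfrac12(F_g-F_{-g}).$$
Call $v$ *good* if some point of $\mathcal N'$ is within $3r$ of it, and $|\langle g,p-v\rangle|\le\lambda r$ for all $p\in\mathcal N'$ within $6r$. Put $\sigma(v)=\mathrm{sign}\,\Phi(v)$ if $v$ is good and $|\Phi(v)|\ge1/2$, and $\sigma(v)=0$ otherwise. By symmetry, $\sigma$ is odd.

At a good point, both maxima are attained within distance $5r$. Also $1/(2\lambda)\le r$ for large $N$. Thus, for good points at distance at most $1/(2\lambda)$, a maximizer for one is admissible for the other. Their values of $\Phi$ differ by at most $1/2$, which proves (i).

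Now fix a scale at which the point of $\mathcal N$ nearest to $v$ is regular. Then $v$ is within $3r$ of $\mathcal N'$. It fails to be good with probability at most $2N^{2/J}e^{-\lambda^2/72}$, which is below $0.01$ for a suitable $\lambda$ of the stated order.

As a function of $g$, the difference $\Phi(v)-\langle g,v\rangle$ is odd and $6r$-Lipschitz. By the Gaussian Poincaré inequality, its second moment is at most $36r^2$. Its absolute value therefore exceeds $1/2$ with probability less than $0.02$. Since $\Pr[|\langle g,v\rangle|\ge1]>0.31$, Part (ii) follows. ■

### 4.3. Pieces Covered by Few Small Balls

Cutting a $K_h$-minor-free metric into single balls, with constant probability of padding at distance $\rho$, requires radius of order $\rho\log h$ in the worst case [6]. This is too large for Lemma 4. It will be shown that a much smaller radius suffices if each piece may use polynomially many balls.

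The first step adapts the dyadic recursion used for the interior point problem in differential privacy [4]. Suppose that each vertex $x$ of a graph has nonempty integer intervals
$$I_0(x)\subseteq\dots\subseteq I_R(x)\subseteq[1,\mu],$$
with $I_r(x)\subseteq I_{r+1}(y)$ for adjacent $x,y$. A *selection* is a random partial function $F$ with $F(x)\in I_R(x)$ that agrees at adjacent vertices whenever it is defined at both. Call $(\mu,R,p)$ *solvable* if there is always a selection that is defined at each vertex with probability at least $p$.

LEMMA 5. *The triple $(\mu,4\mu+1,1/2)$ is solvable. If $(\lfloor\log_2\mu\rfloor+1,R,p)$ is solvable, then so is $(\mu,2R+1,p/3)$.*

*Proof:* Let $b_r(x)=\min I_r(x)$. Choose $r$ uniformly in $\{1,\dots,4\mu\}$, and set $F(x)=b_r(x)$ when $b_{r-1}(x)=b_{r+1}(x)$. Fewer than $2\mu$ choices fail. Adjacent values agree because $b_{r+1}(x)\le b_r(y)\le b_{r-1}(x)$.

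For the second statement, let $e_r(x)$ be the largest $e$ such that $I_r(x)$ contains a multiple of $2^e$. The intervals $[e_{R+1-r}(x),e_{R+1+r}(x)]$, $0\le r\le R$, satisfy the hypotheses after a shift by 1. A selection for them gives $e$ with $e_1(x)\le e\le e_{2R+1}(x)$.

Then $I_1(x)$ lies strictly between consecutive multiples $b$ and $b+2^{e+1}$ of $2^{e+1}$. Adjacent selected vertices have the same $b$, since their intervals $I_1$ intersect. Moreover, $I_{2R+1}(x)$ contains $b+j2^e$ for some $j\in\{0,1,2\}$. Choose one $j$ at random for the whole graph, and set $F(x)=b+j2^e$ when this number lies in $I_{2R+1}(x)$. ■

THEOREM 2. *Consider a graph with positive edge lengths and no $K_h$ minor, where $h\ge16$, and let $\rho>0$. Call two vertices close if their distance is at most $\rho$. Call the components of a vertex set under closeness its pieces. There is a random set $S$, containing each vertex with probability at least $1/216$, such that every piece of $S$ is covered by $O(h^3)$ balls of radius $O(\rho\log\log h)$.*

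*Proof:* Assume that the graph is connected. The proof uses the buffered cop decomposition of [5] and the counting lemma of [10], as stated in [3, Theorem 2.4 and Lemma 2.5]. They partition the vertices into *supernodes*, arranged in a rooted tree. Write $\mathrm{dom}(\eta)$ for the union of $\eta$ and its descendants, and count $\eta$ among its own ancestors. The following properties hold.

- (a) Each $\eta$ contains a shortest-path tree $T_\eta$ of the graph induced on $\mathrm{dom}(\eta)$, with at most $h$ leaves. Within $\eta$, each vertex is at distance at most $\rho$ from $T_\eta$.
- (b) The set $\mathcal A_\eta$, consisting of $\eta$ and the ancestors adjacent to it, has fewer than $h$ members. The unions of these sets are the bags of a tree decomposition on the same tree.
- (c) At most $8^h$ ancestors $\zeta$ of $\eta$ are within distance $\rho$ of $\eta$ inside $\mathrm{dom}(\zeta)$.

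Call the other members of $\mathcal A_\eta$ the *upper neighbors* of $\eta$. By (b), they are pairwise adjacent, and every edge leaving $\mathrm{dom}(\eta)$ ends in one of them. An *ascending path* moves repeatedly to an upper neighbor.

Say that $x$ *sees* $\zeta$ if a path of length at most $\rho$ inside $\mathrm{dom}(\zeta)$ joins $x$ to $\zeta$. Let $\mathrm{top}(x)$ be the highest supernode that $x$ sees. Follow any path of length at most $\rho$ from $x$, and record the supernode entered whenever the path leaves the domain of the previous record. Starting with the supernode of $x$, the records are seen by $x$ and form an ascending path. Consequently, the $\rho$-ball at $x$ lies in $\mathrm{dom}(\mathrm{top}(x))$, and close vertices see a common supernode.

*Step 1: Bounded depth.* This step uses iterated layering, as in [9]. Give a supernode layer 0 if it has no upper neighbor. Otherwise, give it one more than the layer of its highest upper neighbor. Upper neighbors are pairwise adjacent, so induction from the root shows that each lies in the same or the preceding layer.

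Put $a=2h8^h$, and mark the layers in a random residue class modulo $a$. Repeat the construction inside each layer. Each round lowers the maximum number of upper neighbors, so $h$ rounds suffice. A supernode is marked with probability at most $h/a$. An unmarked ascending path meets fewer than $a$ layers in each round, so it has at most $\mu=a^h$ members.

Let $S_0$ consist of the vertices that see no marked supernode. By (c), each vertex belongs to $S_0$ with probability at least $1/2$.

Form a forest on the unmarked supernodes by taking the lowest unmarked upper neighbor as parent. Its levels lie in $[1,\mu]$, with the roots at level 1. Every unmarked upper neighbor is an ancestor in this forest. Hence the supernodes seen by a vertex of $S_0$ lie on one root path of the forest. It follows that close vertices of $S_0$ have comparable tops in the forest.

*Step 2: A common ancestor.* Let $m_r(x)$ be the least level of $\mathrm{top}(y)$ over the vertices $y$ within $r$ closeness steps of $x$ in $S_0$. Consider the intervals $I_r(x)=[m_{R+r}(x),m_{R-r}(x)]$. Since $\mu=2^{O(h^2)}$, three reductions in Lemma 5 give a selection with $p=1/54$ and $R=O(\log\log h)$. On its domain $S_1$,
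$$m_{2R}(x)\le F(x)\le m_0(x).$$
Let $\alpha$ be the forest ancestor of $\mathrm{top}(x)$ at level $F(x)$. By comparability, $\alpha$ is constant on each piece of $S_1$.

Within $2R$ closeness steps of $x$ there is a vertex whose top has level at most $F(x)$. For the first such vertex along the way, comparability shows that its top is an ancestor of $\alpha$. Thus a walk of length at most $(2R+1)\rho$ from $x$ either reaches $\alpha$ or leaves $\mathrm{dom}(\alpha)$. Stopping the walk at that moment and using (a) gives
$$\mathrm{dist}_{\mathrm{dom}(\zeta)}(x,T_\zeta)\le(2R+2)\rho\quad\text{for some }\zeta\in\mathcal A_\alpha.\tag{4.1}$$

*Step 3: Cutting the trees.* For $\zeta\in\mathcal A_\alpha$, let $f_\zeta(x)$ be the distance from the root of $T_\zeta$ to $x$ inside $\mathrm{dom}(\zeta)$. On a piece of $S_1$, this function is either everywhere infinite, in which case it is ignored, or changes by at most $\rho$ between close vertices.

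Choose a uniformly random closed window of length $\rho$ modulo $2h\rho$. Delete $x$ if some $f_\zeta(x)$ falls in it, and call the remainder $S$. Each vertex survives this step with probability at least $1/2$, which gives the overall probability $1/216$.

On a piece of $S$, each $f_\zeta$ varies by at most $2h\rho$. The points of $T_\zeta$ needed in (4.1) therefore lie on at most $h$ paths of length $O(h\rho)$. Cover these paths by $\rho$-balls for every $\zeta\in\mathcal A_\alpha$, and enlarge the radii to $(2R+3)\rho$. ■

### 4.4. Upper Bound

*Proof of the upper bound in Theorem 1:* Let $X$ solve (2.2). Take $h=\max\{q+3,h_0\}$ for a large absolute constant $h_0$. Let $\lambda$ be given by Lemma 4 with $N=h^4$, and put $\rho=1/(80\lambda)$.

Give an edge $ij$ of $G$ the *cost* $\|v_i+v_j\|$, and let $d$ be the resulting distance. A walk from $i$ to $j$ with $k$ edges has cost at least
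$$\|v_i-(-1)^kv_j\|\ge\ell(i,j).\tag{4.2}$$
In particular, closed walks of cost less than 2 have an even number of edges.

Call a set $P$ with signs $\sigma_i$ *$r$-consistent* if $\sigma_i\sigma_j=(-1)^k$ for every walk with $k$ edges and cost at most $3r$ between $i,j\in P$. Given such a set, define
$$\xi_y=\sigma_i(-1)^k\big(1-d(y,P)/r\big)_+,$$
where a cheapest path from $P$ to $y$ starts at $i$ and has $k$ edges. Put $\xi_y=0$ if there is no such path. On every edge $yy'$,
$$|\xi_y+\xi_{y'}|\le(2/r)\|v_y+v_{y'}\|.\tag{4.3}$$
This is immediate if the cost is at least $r$. Otherwise, consistency gives $\xi_y\xi_{y'}\le0$, and $|\xi|$ is $(1/r)$-Lipschitz. Two consistent sets will be constructed.

*First set.* Let $P_1$ consist of the vertices $x\in B_\tau$, over all Type II nodes, with $\ell(x,a)>18\rho$ for every $a\in A_\tau$. Take the signs from bipartitions of the graphs $G[B_\tau]$.

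A walk of cost at most $18\rho$ from such a vertex avoids $A_\tau$. If it ends in $P_1$, Lemma 3(ii) shows that it ends in the same $B_\tau$ and consists of edges of $G[B_\tau]$ and closed subwalks. The closed subwalks are even, so $P_1$ is $6\rho$-consistent. Its function satisfies $|\xi_i|\ge1/2$ whenever $d(i,P_1)\le3\rho$.

*Second set.* Let $U=\{i:d(i,P_1)>3\rho\}$. A walk of cost at most $3\rho$ between vertices of $U$ avoids $P_1$. By Lemma 3(iii), it yields a path with at most one inner edge $xx'$, say in $B_\tau$. Since $x\notin P_1$, this edge can be rerouted through a vertex of $A_\tau$ at an additional $\ell$-length of at most $36\rho$. The ends of the walk are therefore within distance $39\rho$ in $G^-$, with edge lengths $\ell$.

Increase these lengths by a sufficiently small positive amount, and apply Theorem 2 to $G^-$ at scale $40\rho=1/(2\lambda)$. For large $h$, the covering radius is at most $(\log N)^{-1/4}$. For each piece, apply Lemma 4 to the vectors of its ball centers and their negatives. Let $P_2$ consist of the vertices $i\in U\cap S$ whose sign $\sigma(v_i)$ in their own piece is nonzero.

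Two vertices of $P_2$ joined by a walk of cost at most $3\rho$ lie in the same piece. By (4.2), oddness and Lemma 4(i), the set $P_2$ is $\rho$-consistent. Each vertex of $U$ belongs to it with probability at least $1/1728$.

Choose one of the two functions $\xi$ with equal probabilities. Then $\mathbb E\,\xi_i^2=\Omega(1)$ for every $i$. By (4.3), Lemma 1(ii) applies with $\Lambda=160\lambda$. It gives a feasible $\mathbf x$ whose expected objective value is $\Omega(f^*_{\rm SDP}/\lambda^2)$. Finally, $\lambda^2=O(\log t/\log\log t)$. ■

## 5. Low-Rank Solutions for Real and Complex Problems

THEOREM 3. *Let $0<\varepsilon\le1$.*

*i) If $\mathcal G$ is real and $t=t(\mathcal G)\ge3$, then $\mathrm{rank}_\varepsilon(\mathcal G)\le(t/\varepsilon)^{O(t\sqrt{\log t})}$.*

*ii) If $\mathcal G$ is real or complex and its underlying graph has no $K_h$ minor, where $h\ge3$, then $\mathrm{rank}_\varepsilon(\mathcal G)\le(h/\varepsilon)^{O(h)}$. The dominating matrix can be chosen independently of the weights.*

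The proof is a Cholesky factorization in which the effect of each pivot fades with distance. Its basic identity (5.1) is related to the IMS localization formula [7].

### 5.1. Removal of Small Residuals

Fix $\rho>0$ and put $\psi(\gamma)=\min\{1,\sqrt{2\rho/\gamma}\}$, with $\psi(0)=1$. For a vector $y=(y_1,\dots,y_p)$ divided into blocks, let $\gamma_k=\|(y_k,\dots,y_p)\|$. Define
$$(Ty)_k=(1-\psi(\gamma_k))\,y_k.$$
Thus $T$ erases every tail of norm at most $2\rho$.

LEMMA 6. *The map $T$ is 1-Lipschitz, and $\|y-Ty\|\le2\sqrt\rho$ for every unit vector $y$.*

*Proof:* Write $\psi_k=\psi(\gamma_k)$. The second statement follows from
$$\psi_k^2\|y_k\|^2\le2\rho\,\frac{\gamma_k^2-\gamma_{k+1}^2}{\gamma_k}\le4\rho(\gamma_k-\gamma_{k+1}).$$

The map is locally Lipschitz, so it suffices to bound its derivative almost everywhere along a segment with direction $e$. Put
$$m_k=\gamma_k^{-2}\sum_{j\ge k}\mathrm{Re}\langle y_j,e_j\rangle,$$
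with $m_k=0$ if $\gamma_k=0$. Since $|\gamma\psi'(\gamma)|\le\psi(\gamma)/2$, the $k$th block of the derivative is $(1-\psi_k)e_k+\psi_ke_k'$, where $\|e'_k\|\le|m_k|\|y_k\|/2$. By convexity, its squared norm is at most
$$(1-\psi_k)\|e_k\|^2+\tfrac14\psi_km_k^2\|y_k\|^2.$$

Hardy's weighted inequality [12] states that $\sum\omega_km_k^2\le4\sum\omega_kb_k^2$ when $m_k$ is the $\omega$-weighted mean of $b_k,\dots,b_p$. Take $\omega_j=\|y_j\|^2$ and $b_j=\mathrm{Re}\langle y_j,e_j\rangle/\omega_j$, omitting zero blocks. For every $k_0$, this gives
$$\sum_{k\ge k_0}m_k^2\|y_k\|^2\le4\sum_{k\ge k_0}\|e_k\|^2.$$
Since $\psi_k$ is nondecreasing in $k$, summation by parts yields $\sum\psi_km_k^2\|y_k\|^2\le4\sum\psi_k\|e_k\|^2$. The derivative therefore has norm at most $\|e\|$. ■

### 5.2. Localized Cholesky Factorization

Consider a graph on a vertex set $V$, with unit vectors $v_x$ and edge lengths $\ell$.

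DEFINITION 4. Let $V=D_1\supseteq\dots\supseteq D_{p+1}=\emptyset$ be *domains* with *pivots* $p_k\in D_k$. Write $d_k$ for distance inside $D_k$. These data form a *$\rho$-scheme* if every vertex $x$ has an index $k$ with $x\in D_k$ and $d_k(p_k,x)\le\rho$. Its *load* is
$$L(R)=\max_x\ \#\{k:\ x\in D_k,\ d_k(p_k,x)\le R\}.$$

LEMMA 7. *Put $\delta=\sqrt\varepsilon/10$ and $\rho=\varepsilon^2/100$. Suppose that a $\rho$-scheme satisfies $32L(R)\le e^{2\delta R}$ for some $R>0$. Then there are unit vectors $u_x\in\mathcal D^{L(2R+2)}$ such that*
$$\|u_x+su_{x'}\|^2\le(1+\varepsilon)\|v_x+sv_{x'}\|^2$$
*for every edge $xx'$ and every $s\in\mathcal D$ with $|s|=1$.*

*Proof:* Put $\kappa=2e^{-\delta R}$, so that $2L(R)\kappa^2\le1/4$. For $x\in D_k$, define
$$\varphi_k(x)=2e^{-\delta d_k(p_k,x)},\qquad\theta_k(x)=\min\{\pi/2,(\varphi_k(x)-\kappa)_+\}.$$
The angle is $\pi/2$ at distance at most $\rho$ from the pivot and vanishes at distance at least $R$. Also $\varphi_k\le2\sin\theta_k+\kappa$.

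Start with the residuals $z_1(x)=v_x$. At step $k$, choose a unit vector $a_k$ whose span contains $z_k(p_k)$. For $x\in D_k$, set
$$b_k(x)=\langle z_k(x),a_k\rangle,\qquad y_k(x)=b_k(x)\sin\theta_k(x),$$
$$z_{k+1}(x)=z_k(x)-(1-\cos\theta_k(x))\,b_k(x)a_k.$$
The vectors $Y_k(x)=(y_1(x),\dots,y_{k-1}(x),z_k(x))$ have unit norm.

*Step 1: Edge errors.* For an edge $xx'$ inside $D_k$, direct expansion gives
$$\langle Y_k(x),Y_k(x')\rangle-\langle Y_{k+1}(x),Y_{k+1}(x')\rangle=\big(1-\cos(\theta_k(x)-\theta_k(x'))\big)\,b_k(x)\overline{b_k(x')}.\tag{5.1}$$
Write $\ell=\ell(x,x')\le\sqrt2$. The two angles differ by at most
$$|\varphi_k(x)-\varphi_k(x')|\le2\sqrt{\varphi_k(x)\varphi_k(x')}\,\sinh(\delta\ell/2).$$
Hence (5.1) has modulus at most
$$\delta^2\ell^2\,(2|y_k(x)|+\kappa)(2|y_k(x')|+\kappa).$$
It is nonzero for at most $2L(R)$ indices. By Cauchy–Schwarz, the total error is at most $(5/2)^2\delta^2\ell^2$. Thus, whenever both sides are defined,
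$$\|Y_k(x)+sY_k(x')\|^2\le(1+14\delta^2)\|v_x+sv_{x'}\|^2.\tag{5.2}$$

*Step 2: Residuals.* Suppose that $d_k(p_k,x)\le\rho$. Applying (5.2) along a shortest path shows that $z_k(x)$ is within $2\rho$ of a scalar multiple of $z_k(p_k)$. Since $\theta_k(x)=\pi/2$, it follows that $\|z_{k+1}(x)\|\le2\rho$. Residual norms never increase, so every vertex leaves the domains with a residual of norm at most $2\rho$.

*Step 3: Truncation.* Let $\tilde u_x$ have the coordinates $(1-\psi(\|z_k(x)\|))y_k(x)$ for $x\in D_k$, and zero otherwise. Lemma 6 and Step 2 give $\|\tilde u_x\|\ge1-2\sqrt\rho$.

For an edge $xx'$, let $k$ be the last index with both ends in $D_k$, and suppose that $x\notin D_{k+1}$. Apply $T$ to $Y_{k+1}(x)$ and $Y_{k+1}(x')$, treating the residual as the last block. The first $k$ coordinates are those of $\tilde u_x$ and $\tilde u_{x'}$. The last block vanishes at $x$. At $x'$, its norm is at least that of all the remaining coordinates of $\tilde u_{x'}$, because $1-\psi$ is nondecreasing.

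Since $T$ is 1-Lipschitz and commutes with scalars of modulus 1, the vectors $\tilde u$ satisfy (5.2). Normalizing two vectors multiplies their squared distance by at most the reciprocal of the product of their norms. The resulting factor is at most
$$(1+14\delta^2)(1-2\sqrt\rho)^{-2}\le1+\varepsilon.$$

*Step 4: Dimension.* Say that two indices conflict if they occur in the supports of equal or adjacent vertices. If $j<k$ conflict, then $d_j(p_j,p_k)\le2R+2$. Greedy coloring therefore separates conflicting indices with $L(2R+2)$ colors. Adding up the coordinates of each color preserves all norms and all inner products on edges. ■

### 5.3. Construction of the Schemes

The following statement is a consequence of [3, Theorem 1.7]. Let a graph have positive edge lengths and no $K_h$ minor, and let $\Delta>0$. Then its vertices have an ordered partition into parts that induce subgraphs of diameter at most $\Delta$, with the following property. For every $r>\Delta$ and every vertex $x$, at most
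$$(20hr/\Delta)^h\tag{5.3}$$
parts $P$ can be reached from $x$ by a path of length at most $r$ that avoids the parts preceding $P$.

This will be used with $\Delta=\rho/2$, after all lengths are increased by a sufficiently small positive amount.

*Proof of Theorem 3(ii):* Take one pivot in each part, and delete the parts in order. This is a $\rho$-scheme with
$$L(R)\le\big(h(R+4)/\varepsilon\big)^{O(h)}.\tag{5.4}$$
The hypothesis of Lemma 7 holds when $R$ is a large constant multiple of $(h/\varepsilon)^2$. Lemma 1(i) completes the proof. ■

*Proof of Theorem 3(i):* The first step applies the rounding of [23, Theorem 2] orthogonally to each set $A_\tau$. Process the Type II nodes from the root downward. Let $E$ be the span of the vectors on $A_\tau$, and let $e\perp E$ be a unit vector, adding a dimension if necessary. Let $\chi$ be a proper $\pm1$ coloring of $G[B_\tau]$.

For each $x\in B_\tau$, apply one orthogonal map to all the vectors on $V_{\tau,x}$. Choose it to fix $E$ pointwise and to send the component of $v_x$ orthogonal to $E$ to a nonnegative multiple of $\chi_xe$.

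By Lemma 3(ii), the quantity $\|v_i+v_j\|$ can change on an edge of $G$ only if the edge lies inside $B_\tau$. There it cannot increase, because the orthogonal components now point in opposite directions. Bags processed earlier are unaffected. Hence it may be assumed that the vectors of every Type II bag span at most $q+1$ dimensions.

Give the edges at the centers of $G'$ length 1, and all other edges length $\ell$. Apply (5.3) to $G'$ with $h=q+3$. Every center forms a part by itself. Build a scheme for $G^+$ by visiting the parts in order, with $D$ denoting the current domain:

- At a part without a center that is still in $D$, use one of its vertices as a pivot and delete the part.
- At $\{o_\tau\}$, use as successive pivots a maximal subset of $B_\tau\cap D$ with mutual $\ell$-distances greater than $\rho/2$. Then delete every part meeting $B_\tau\cap D$.

A stage of the second kind has at most $(5/\rho)^{q+1}$ pivots, by the dimension bound. Since $B_\tau$ is a clique in $G^+$, every deleted vertex is within $\rho$ of a pivot inside $D$. The result is a $\rho$-scheme.

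Suppose that $x$ is within $R$, inside $D$, of a pivot of the stage $P$. By Lemma 3(iii), the path may be taken to have at most one inner edge, say in $B_{\tau'}$. Since $B_{\tau'}$ still meets $D$, the center $o_{\tau'}$ does not precede $P$. Reroute that edge through $o_{\tau'}$. If $P$ is a center, append the edge from the pivot to $P$.

This gives a walk in $G'$ from $x$ to $P$, of length at most $R+4$, that avoids the earlier parts. Therefore (5.4) holds again, and Lemmas 7 and 1(i) apply as before. ■

COROLLARY 1. *For a family of real generalized weighted graphs, the following are equivalent:*

1. *$t(\mathcal G)$ is bounded.*
2. *$\mathrm{gap}(\mathcal G)$ is bounded.*
3. *$\mathrm{rank}_\varepsilon(\mathcal G)$ is bounded for some $\varepsilon>0$.*
4. *$\mathrm{rank}_\varepsilon(\mathcal G)$ is bounded for each $\varepsilon>0$.*

*Proof:* Combine Theorems 1 and 3 with (2.4), using [23, Theorem 2] when $t\le2$. ■

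## 6. Application in Power Systems

Consider a planar power network with complex voltages $x_i$ and series admittances $Y_{ij}$. Let $X$ solve the SDP relaxation of an optimal power flow problem. Squared line currents $|Y_{ij}|^2|x_i-x_j|^2$ are edge-convex. By passivity, so are the losses $\mathrm{Re}\{Y_{ij}\}|x_i-x_j|^2$.

For $0<\varepsilon\le1/2$, Theorem 3(ii) with $h=5$ gives a matrix $\hat X$ of rank $\varepsilon^{-O(1)}$ with the following properties:

- All voltage magnitudes are unchanged.
- Every squared line current and every line loss grows by at most a factor $1+\varepsilon$.
- Every complex line flow changes by at most $2\varepsilon|Y_{ij}|\sqrt{X_{ii}X_{jj}}$, because (2.3) holds for all phases.

Thus $O_\varepsilon(n)$ variables suffice to represent an approximate solution of the full SDP relaxation, whatever the treewidth and the line parameters. The balance equations hold only up to the stated flow errors, and $\hat X$ need not represent a physical operating point.

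## 7. Examples

**Example 1:** If $\mathcal G$ is real and planar, then $t(\mathcal G)\le4$ for all weights. The ratio for (2.1) is bounded by an absolute constant, whatever the number of constraints.

**Example 2:** Let $\mathcal G$ be complete with negative weights, except that the edges at $k$ specified vertices have arbitrary real weights. Deleting these vertices makes $G$ bipartite, so $t(\mathcal G)\le k+2$. Both $\mathrm{gap}(\mathcal G)$ and $\mathrm{rank}_\varepsilon(\mathcal G)$ are bounded independently of $n$, although the treewidth is $n-1$.

**Example 3:** If $\mathcal G$ is complete with both signs on every edge, then $t(\mathcal G)=n$ for $n\ge3$, and the gap is $\Theta(\log n/\log\log n)$. Edge-convexity is needed here. Maximize $\|\mathbf x\|^2$ subject to $(\mathbf a^T\mathbf x)^2\le1$ for all $\mathbf a$ in a fine net of the unit sphere. The optimum is close to 1, whereas $X=I$ has value $n$.

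## 8. Conclusions

The real sign condition of [23] is the case $t\le2$ of a quantitative statement about every sign pattern. For norm maximization under edge-convex constraints, the worst-case SDP ratio is $\Theta(\log t/\log\log t)$. Bounded $t$ is also necessary and sufficient for approximate domination in bounded rank. For complex weights, excluding an ordinary clique minor is sufficient.

The optimal dependence of $\mathrm{rank}_\varepsilon$ on $t$ remains open. So does the analogue of $t$ that would account for general complex phases.

## 9. Appendix

This appendix proves Lemma 2 from two tools. The first is the following theorem of [11]. There is an absolute constant $C$ such that, if a graph $H$ has a $K_T$ model with $T\ge Cl\sqrt{\log l}$ and no odd $K_l$ minor, then some set $Z$ of fewer than $8l$ vertices has this property: the block of $H-Z$ that meets all branch sets disjoint from $Z$ is bipartite.

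The second is a rooted-minor lemma of Robertson and Seymour [21]. Their argument is included in the form needed here. Say that a separation $(Y,Y')$ *cuts* a set $W$ from a model if $W\subseteq Y$ and some branch set lies in $Y'\setminus Y$.

LEMMA 8. *Let $W\subseteq V(H)$ have $p$ vertices. Suppose that $H$, with $W$ made into a clique, has a $K_T$ model with $T\ge2p$, and that no separation of order less than $p$ cuts $W$ from it. Then $H$ has a $K_p$ model with one vertex of $W$ in each branch set.*

*Proof:* Use induction on $|V(H)|$, with $p\ge1$. Suppose first that a separation $(Y,Y')$ of order $p$ cuts $W$ from the model and that $W'=Y\cap Y'\ne W$. The traces of the branch sets on $Y'$ satisfy the hypotheses for $H[Y']$ and $W'$. Menger's theorem gives $p$ disjoint paths from $W$ to $W'$ in $H[Y]$, which extend the model obtained by induction.

Otherwise, contract an edge that neither lies inside $W$ nor joins two different branch sets. This preserves the hypotheses, since a violating separation would lift to one of the kind just excluded. Isolated vertices outside $W$ can be deleted.

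When neither reduction applies, every vertex outside $W$ is a singleton branch set. These vertices form a clique of size at least $p$. The separation hypothesis and Hall's theorem match $W$ into this clique. ■

*Proof of Lemma 2:* Put $a=8(t+1)$ and $k=2a+1$. Choose $T=O(t\sqrt{\log t})$ with $T\ge2k$, large enough for [11] with $l=t+1$. Set $q=T+k$.

Consider an induced subgraph $H$ of $G$ and a set $W$ of $k$ vertices. For $\beta\supseteq W$, let $H\langle\beta\rangle$ be $H[\beta]$ with $N(C)$ made into a clique for each component $C$ of $H-\beta$. Call $\beta$ *admissible* if both of the following hold:

- Every such $N(C)$ has fewer than $k$ vertices.
- $H\langle\beta\rangle$ is a minor of $H$ in which each $y\in\beta$ is represented by a connected set $H_y$ containing $y$.

The set $V(H)$ is admissible. Choose a minimal admissible $\beta$. If $H\langle\beta\rangle$ has no $K_T$ minor, use $\beta$ as a Type I bag. Making a subset of $W$ into a clique cannot create a $K_q$ minor.

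Otherwise, fix a $K_T$ model in $H\langle\beta\rangle$. No separation of order less than $k$ cuts $W$ from it. Indeed, take such a separation $(Y,Y')$ of minimum order. Lemma 8, applied to the traces on $Y'$, realizes a clique on $Y\cap Y'$ as a rooted minor within that side. Every new component of $H-Y$ has its neighbors in $Y\cap Y'$. Hence $Y$ is admissible, contrary to minimality.

Lift the model to $H$ through the sets $H_y$. No separation of $H$ of order less than $k$ cuts $W$ from the lifted model. Otherwise, assigning $y$ to each side that $H_y$ meets would give such a separation of $H\langle\beta\rangle$.

Apply [11] to the lifted model, obtaining a set $Z$ and a bipartite block $U$. Each component $C$ of $H-Z-U$ has at most one neighbor in $U$, so $|N(C)|\le a$.

Also $|W\cap C|\le a$. If not, $S=N(C)\cup(W\setminus C)$ has fewer than $k$ vertices. Some branch set avoids $S\cup Z$. It meets $U$, and therefore avoids $C$. The separation $(C\cup S,V(H)\setminus C)$ then cuts $W$ from the model, a contradiction.

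Use $A=W\cup Z$ and $B=U\setminus W$ as a Type II bag. Each component outside this bag has at most $2a<k$ neighbors, at most one of which lies in $B$.

In either case, recurse on $H[C\cup N(C)]$ for each component $C$ outside the chosen bag, extending $N(C)$ to a new set $W$ of size $k$. The new set contains a vertex of $C$, so the recursion terminates. A graph with at most $k$ vertices forms a single Type I bag. Starting with $H=G$ gives the required decomposition. ■
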